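# Optimal weights for concave reformulations of zero-one programs with few penalty terms

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider concave reformulations of zero-one programs in $n$ variables that use auxiliary linear constraints, with real coefficients, and only $k\le n$ univariate concave terms. The penalty must be independent of the instance and exact whenever the classical quadratic penalty is. For the quadratic function and the four functions proposed by Rinaldi, we determine the least weight of such a penalty up to absolute constants. With $\kappa=\min\{k,\log_2(2n/k)\}$, it has order $4^{n/k}/\kappa$ for quadratic, inverse power and exponential terms. It has order $2^{n/k}/\kappa$ for the logarithm with a small enough shift, and no continuous concave function does better. For quadratic semi-assignment, a separation persists among formulations of subexponential size designed for that problem.

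## 1 Introduction

Our subject is the problem

$$\min\{f(x):\ x\in P,\ x\in X\},\qquad X=\{0,1\}^n,\tag{1}$$

with $f$ concave and $P$ a polyhedron meeting $X$. Let $\Omega=P\cap[0,1]^n$ and $D(x)=\sum_i x_i(1-x_i)$. For small $\beta>0$, problem (1) has the same minimum points as

$$\min\{f(x)+\tfrac1\beta D(x):\ x\in\Omega\};\tag{2}$$

see [8,9,15]. Rinaldi [16] proved that $D$ can be replaced by $\sum_i[h(x_i)+h(1-x_i)]$, where $h(t)$ is one of

$$\log(t+\epsilon),\qquad -(t+\epsilon)^{-p}\ \ (p\ge1),\qquad 1-\exp(-t/\alpha),\qquad t^p\ \ (0<p<1).$$

Further penalties and concave reformulations appear in [6,7,12,21].

The formulations of [16] spend one concave term on each variable. With auxiliary linear constraints, one term can serve several variables. This idea is familiar from hardness proofs for quadratic programs with few negative eigenvalues; see [14] and [1, Lemma 6.1]. It leads to problems of the form

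$$\min\{f(x)+\tfrac1\beta g(w):\ w=(x,y)\in Q,\ x\in\Omega\},\qquad g(w)=\ell(w)+\lambda\sum_{j=1}^k\varphi(t_j(w)).\tag{3}$$

Here $Q$ is a polyhedron with real data, $\ell$ and $t_j:Q\to[0,1]$ are affine, and $\varphi$ belongs to the class $\Phi$ of continuous concave functions on $[0,1]$ with

$$\varphi(0)=\varphi(1)=0,\qquad\max\varphi=1.$$

The *size* of (3) is the number of inequalities describing $Q$, and $\lambda\ge0$ is its *weight*. The weight is the height of one term above its chord. It therefore bounds the error made by replacing the term with its chord, and rescaling variables does not reduce it.

We ask how far the number of terms in [16] can be reduced, and at what cost in weight. Let $\lambda_\varphi(n,k)$ be the infimum of the weights of pairs $(Q,g)$ with the following property: for all $f$, $P$ and $\beta$ such that (2) has the same minimum points as (1), so does (3). Minimum points of (3) are always read in the $x$-space.

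For $k=n$, weight 1 suffices for every $\varphi\in\Phi$. For smaller $k$ the functions behave differently. Write $\lg=\log_2$, and let $\asymp$ denote equality up to absolute constant factors. For all $1\le k\le n$ and all parameter values, we prove that

$$\lambda_\varphi(n,k)\asymp\frac{2^{n/k}+\theta\,4^{n/k}}{\kappa},\qquad\kappa=\min\{k,\lg(2n/k)\},\tag{4}$$

where $\varphi$ is the normalization of $h(t)+h(1-t)$ and $\theta$ is as follows.

| Formulation | $h(t)$ | $\theta$ |
|---|---|---|
| classical | $t(1-t)$ | $1$ |
| 1 | $\log(t+\epsilon)$ | $1/(1+\log(1+1/\epsilon))$ |
| 2 | $-(t+\epsilon)^{-p}$ | $1$ |
| 3 | $1-\exp(-t/\alpha)$ | $1$ |
| 4 | $t^p$ | $p$ |

Thus Formulations 2 and 3 gain at most a constant factor over the quadratic function. The logarithm halves the exponent when $\epsilon\le2^{-2^{n/k}}$. With suitable $\epsilon$, it is optimal up to constants in all of $\Phi$, and also among the $S$-Lipschitz members of $\Phi$ for each $S\ge8$. We know of no earlier bound of this kind, or separation of these functions by weight.

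The closest lower bounds count integer variables in mixed-integer formulations. We borrow the use of midpoints from Lubin, Vielma and Zadik [11], and the reduction to linear formulations by slicing from Cevallos, Weltge and Zenklusen [5]. Subdividing the range of each concave term is standard in approximation algorithms [13,18]. Other borrowed ideas are credited where they are used.

Section 2 bounds $\lambda_\varphi(n,k)$ from both sides for an arbitrary $\varphi$. Section 3 treats formulations designed for one polyhedron. Section 4 applies these general results to the functions of [16].

## 2 Results on the weight of lifted penalties

We call $(Q,g)$ a *lifted penalty for $P$* if it satisfies the following assumption. It is *universal* if it does so for $P=R^n$, and hence for every $P$.

**Assumption 1**

(i) *Each $z\in P\cap X$ has a lift $w_z=(z,y_z)\in Q$ with $g(w_z)=0$.*

(ii) *$g(x,y)\ge D(x)$ whenever $(x,y)\in Q$ and $x\in\Omega$.*

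**Proposition 1** *Under Assumption 1, if (2) has the same minimum points as (1), then so does (3). Conversely, if $(Q,g)$ has this property for all $P$, all $\beta$ and all linear $f$, then it is universal after a constant is subtracted from $g$.*

*Proof* By (ii), the objective of (3) is at least that of (2). By (i), they agree at the lifts of the solutions of (1). This gives the first claim.

For the converse, take $f=0$ and $P=R^n$, and subtract the minimum value of $g$ in (3). Then (i) holds, and $g\ge0$ whenever $x\in[0,1]^n$.

Now let $(x,y)\in Q$ with $x\in[0,1]^n\setminus X$, and let $0<\eta<1$. Take $\beta=1$, the segment $P=[0,x]$, and a linear $f$ with $f(x)=-\eta D(x)$. Since $D(sx)\ge sD(x)$ for $s\in[0,1]$, the origin is the only solution of both (1) and (2). Hence (3) has value zero, so $g(x,y)\ge\eta D(x)$. Letting $\eta\to1$ gives (ii). □

So $\lambda_\varphi(n,k)$ is the infimum of the weights of universal lifted penalties.

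For a continuous concave function $h$ on a compact interval, put

$$\Gamma_h[a,b]=h\Big(\frac{a+b}2\Big)-\frac{h(a)+h(b)}2 .$$

This quantity is nonnegative, additive in $h$, zero for affine $h$, and nondecreasing as the interval grows. Let $E_M(h)$ be the infimum of $\max_J\Gamma_h(J)$ over all partitions of the domain into at most $M$ intervals $J$.

**Lemma 1**

(a) *On $[a,b]$, the function $h$ exceeds its chord by at most $2\Gamma_h[a,b]$.*

(b) *If $h$ has domain $[a,b]$, then $E_M(h)\le2\Gamma_h[a,b]/M$. For $\varphi\in\Phi$ we have $E_M(\varphi)\le1/M$.*

(c) *If $E_M(\varphi)>0$, there are $\tau_0<\dots<\tau_M$ in $[0,1]$ with $\Gamma_\varphi[\tau_i,\tau_j]\ge(j-i)E_M(\varphi)/4$ for all $i<j$.*

*Proof* Subtract the chord from $h$, and let $H$ be the maximum of the difference. By concavity its value at the midpoint is at least $H/2$, which proves (a).

The difference has total variation $2H$. Split the domain into $M$ intervals of equal variation. On each of them $\Gamma_h$ is at most half the variation, that is, $H/M$. This proves (b).

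For (c), put $\delta=E_M(\varphi)/2$ and $\tau_0=0$, and choose $\tau_i$ successively with $\Gamma_\varphi[\tau_{i-1},\tau_i]=\delta$. By continuity this is possible for $i\le M$, since $\Gamma_\varphi[\tau_{i-1},1]\le\delta$ would imply $E_M(\varphi)\le\delta$. In any partition of $[\tau_i,\tau_j]$ into at most $j-i$ pieces, some piece contains an interval $[\tau_{l-1},\tau_l]$. Hence (b) gives $\delta\le2\Gamma_\varphi[\tau_i,\tau_j]/(j-i)$. □

The lower bound places no restriction on size.

**Theorem 1** *Let $\varphi\in\Phi$, $1\le k\le n$ and $M=\lfloor2^{n/k-1}\rfloor$. The weight of every universal lifted penalty with $k$ terms satisfies*

$$\lambda\,E_M(\varphi)\ge\frac1{16\kappa}.$$

*Proof* Fix a partition of $[0,1]$ into at most $M$ intervals $J$. Classify each $z\in X$ by the intervals containing $t_1(w_z),\dots,t_k(w_z)$, breaking ties arbitrarily. Some class has at least $2^n/M^k\ge2^k$ members.

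Let $z,z'$ be members of this class at the largest Hamming distance $\rho\ge1$. Then

$$2^k\le\sum_{i\le\rho}\binom ni\le(3n/\rho)^\rho .$$

With $v=k/\rho$ and $L=\lg(2n/k)\ge1$, this gives $v\le L+\lg(3v/2)\le L+v/2+1$. So $v\le4L$. Since also $v\le k$, we get $\rho\ge k/(4\kappa)$.

Let $\bar w=(w_z+w_{z'})/2$. By Assumption 1, and because $\ell$ is affine,

$$\frac\rho4=D\Big(\frac{z+z'}2\Big)\le g(\bar w)-\frac{g(w_z)+g(w_{z'})}2\le\lambda k\max_J\Gamma_\varphi(J).$$

Take the infimum over partitions. □

To attain the factor $1/\kappa$, we make each change of a variable affect many terms, while adding only a bounded number of bits per term. The construction uses one code for each binary digit, as in the multilevel packings of [10]. It also uses the Hamming code device known as matrix encoding [19].

We will use the following identity. If $Y,Y'$ are independent copies of a random zero-one vector with mean $y$, then

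$$\mathbb E|Y_i-Y_i'|=2y_i(1-y_i).\tag{5}$$

**Theorem 2** *Let $\varphi\in\Phi$, $1\le k\le n$ and $M=\lfloor10^4\,2^{n/k}\rfloor$, and suppose that $E_M(\varphi)>0$. There is a universal lifted penalty with $k$ terms, size at most $18k2^{n/k}$, and weight*

$$\lambda=\frac{36}{\kappa\,E_M(\varphi)}.$$

*Proof* Put $b=\lceil n/k\rceil$, $B=b+3$ and $c_l=(l+1)^4$. Pad $x$ to length $kb$ with variables fixed at zero. We encode $x$ in a $B\times k$ array $y$ and assign one concave term to each column.

(Part I: one column.) Define $a_l=c_l+\sum_{i<l}(a_i+c_i)$, and let $I(u)=\sum_la_lu_l$ for $u\in\{0,1\}^B$. The sums $A_l=\sum_{i\le l}(a_i+c_i)$ satisfy $A_l=2A_{l-1}+2c_l$. Therefore

$$0\le I(u)\le A_B\le2^{B+1}\sum_{l\ge1}c_l2^{-l}=598\cdot2^B\le M.$$

If $l$ is the largest index at which $u$ and $u'$ differ, then

$$|I(u)-I(u')|\ge a_l-\sum_{i<l}a_i=\sum_{i\le l}c_i\ge\sum_ic_i|u_i-u_i'|.\tag{6}$$

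Take the points $\tau_i$ from Lemma 1(c). For each column $j$, impose

$$(y_{\cdot j},t_j,s_j)\in\operatorname{conv}\big\{(u,\ \tau_{I(u)},\ \varphi(\tau_{I(u)})):\ u\in\{0,1\}^B\big\}.\tag{7}$$

View the convex multipliers as the law of a random vector $U$, and let $U'$ be an independent copy. Jensen's inequality, Lemma 1(c), (6) and (5) give

$$\begin{aligned}\varphi(t_j)-s_j&\ge\mathbb E\Big[\varphi\Big(\frac{\tau_{I(U)}+\tau_{I(U')}}2\Big)-\frac{\varphi(\tau_{I(U)})+\varphi(\tau_{I(U')})}2\Big]\\&\ge\frac{E_M(\varphi)}4\,\mathbb E|I(U)-I(U')|\ \ge\ \frac{E_M(\varphi)}2\sum_lc_l\,y_{lj}(1-y_{lj}).\end{aligned}\tag{8}$$

(Part II: the encoding.) Let $m^*=\min\{k,\lfloor\lg(b+1)\rfloor\}$, so that $m^*\ge\kappa/3$. Divide the columns into $\lceil k/m^*\rceil$ groups whose sizes differ by at most one. Each size $m$ lies in $[m^*/3,m^*]$, and hence

$$m\ge\kappa/9,\qquad2^m-1\le b.$$

A group of size $m$ is assigned $mb$ of the variables. We describe the encoding for one group.

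For $l=1,\dots,m$, put $r_l=\lfloor m(1-2/(l+1)^2)\rfloor$. Then $\sum_l(m-r_l)\le3m$. A Hamming ball of radius $m/c_l$ in $\{0,1\}^m$ has at most $2^{mH_2(1/c_l)}$ points, and the binary entropy satisfies $H_2(p)\le2\sqrt p$. Greedy selection therefore gives a code $C_l\subseteq\{0,1\}^m$ with $2^{r_l}$ words at mutual distances at least $m/c_l$.

Choose disjoint blocks of the group's variables, of lengths $2^{r_l}-1\le b$ for $l=1,\dots,m$. Empty blocks are allowed. Every zero-one vector $v$ on block $l$ is uniquely the sum, modulo 2, of a Hamming codeword and a vector $\sigma(v)$ with at most one nonzero entry. Let $\mu(v)$ be the $2^{r_l}-1-r_l$ information bits of that codeword in a systematic encoding. Changing one information bit changes at most $r_l+1$ bits of the codeword. Hence

$$\|v-v'\|_1\le2\cdot\mathbf 1[\sigma(v)\ne\sigma(v')]+(m+1)\|\mu(v)-\mu(v')\|_1.\tag{9}$$

Match the $2^{r_l}$ values of $\sigma(v)$ with the words of $C_l$, and write the corresponding word in row $l$ of the group. Write all information bits, and all variables outside the blocks, in distinct positions of rows $m+1,\dots,B$. There is room, because

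$$mb-\sum_lr_l\le mb-m^2+3m=m(B-m).$$

Fix the unused positions at zero.

Let $y(v)$ denote the entries written by one block. We have $c_i\ge m(m+1)$ for $i>m$. Together with the distance of $C_l$ and (9), this yields

$$\sum_{i,j}c_i|y_{ij}(v)-y_{ij}(v')|\ge\frac m2\|v-v'\|_1.\tag{10}$$

(Part III: the formulation.) Define $Q$ by (7) and the following constraints. The variables and entries of each block lie in the convex hull of the pairs $(v,y(v))$. Each remaining variable equals its entry.

Apply (5) and (10) to every block, and note that the entry of a remaining variable has $c_i\ge m/2$. Summing over the groups gives

$$\sum_{i,j}c_i\,y_{ij}(1-y_{ij})\ge\frac\kappa{18}D(x)\quad\text{on }Q.$$

By (8), the function $g=\lambda\sum_j(\varphi(t_j)-s_j)$ is at least $D(x)$. It vanishes at the encoding of each $z\in X$.

The only inequalities are the sign constraints on the convex multipliers. There are $k$ blocks and $k$ columns, so their number is at most $k2^b+k2^B\le18k2^{n/k}$. □

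## 3 Results on penalties designed for one polyhedron

A penalty that depends on $P$ could include a full description of the integer hull. We therefore now take its size into account.

Let $d\ge1$, $N=2^d$ and $\nu=Nd$. There are $N$ items, each to be given a label from $\mathcal L=\{0,1\}^d$. Let $P_d$ be the usual linearization of this quadratic semi-assignment problem:

$$x\ge0,\qquad\sum_ax_{ia}=1,\qquad\sum_bx_{ia,jb}=x_{ia},\qquad\sum_ax_{ia,jb}=x_{jb}\qquad(i<j).$$

It has $n\le N^4$ variables. Its $2^\nu$ zero-one points correspond to the labelings $z\in\mathcal L^N$.

The nonnegative rank of a matrix is the least number of nonnegative rank-one matrices that sum to it. We need a bound for a lopsided unique disjointness matrix. Sinha [17, Theorem 1.3] bounds such matrices with an unspecified constant in the exponent. Comparing $2^{\nu/k}$ with $4^{\nu/k}$ requires control of that constant, so we give a proof, using the information method of [3,4,17].

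**Lemma 2** *For $T=(T_1,\dots,T_N)$ with $T_i\subseteq\mathcal L$, and $z\in\mathcal L^N$, let*

$$S_{T,z}=\big(|\{i:z_i\in T_i\}|-1\big)^2+1/d.$$

*The nonnegative rank $r$ of $S$ is at least $(2^d/(448d))^N$.*

*Proof* Write $S_{T,z}/(1+1/d)=\sum_{\pi=1}^rA_\pi(T)B_\pi(z)$ with nonnegative factors. Draw the pairs $(T_i,Z_i)$ independently and uniformly subject to $Z_i\notin T_i$. The sum then equals 1, so we may define a random index $\Pi$ by $\Pr(\Pi=\pi\mid T,Z)=A_\pi(T)B_\pi(Z)$.

Let $H$ and $I$ denote entropy and mutual information in bits. Put

$$W_i=(Z_{<i},T_{>i}),\qquad\iota_i=I(Z_i;\Pi\mid T_i,W_i),\qquad\iota_i'=I(T_i;\Pi\mid Z_i,W_i).$$

Independence of the pairs gives $\iota_i\le I(Z_i;\Pi\mid T,Z_{<i})$ and $\iota_i'\le I(T_i;\Pi\mid Z,T_{>i})$. By the chain rule,

$$\sum_i\iota_i\le\lg r,\qquad\sum_i\iota_i'\le\lg r.\tag{11}$$

Fix $i$ and a value of $W_i$. Then $T_{<i}$, $Z_{>i}$ and $(T_i,Z_i)$ are independent. Averaging over the first two gives functions $\bar A_\pi(t)$ and $\bar B_\pi(a)$ of $t\subseteq\mathcal L$ and $a\in\mathcal L$. For $a\notin t$, their product is the conditional probability of $\Pi=\pi$ given $T_i=t$ and $Z_i=a$. For $a\in t$, every averaged entry has exactly one index with $z_j\in T_j$, so

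$$\sum_\pi\bar A_\pi(t)\bar B_\pi(a)\le1/d.$$

Let $G=G(\pi,W_i)$ be the set of labels $a$ with $\sum_{t\ni a}\bar A_\pi(t)<\frac14\sum_t\bar A_\pi(t)$. For $a\notin G$ we have $\sum_{t\not\ni a}\bar A_\pi(t)\le3\sum_{t\ni a}\bar A_\pi(t)$. There are as many pairs $(t,a)$ with $a\in t$ as with $a\notin t$. It follows that $\Pr(Z_i\notin G)\le3/d$.

Given $\Pi$, $W_i$ and $Z_i=a\in G$, every other label of $G$ belongs to $T_i$ with probability at most $1/3$. Moreover, $1-H_2(1/3)>1/13$ and $H(T_i\mid Z_i,W_i)=2^d-1$. Subadditivity of entropy therefore gives

$$\iota_i'\ge\tfrac1{13}\,\mathbb E\big[(|G|-1)\mathbf 1[Z_i\in G]\big].$$

By first revealing whether $Z_i\in G$, and then using Jensen's inequality, we obtain

$$H(Z_i\mid\Pi,W_i)\le1+\tfrac3d\cdot d+\lg(1+13\iota_i').$$

Also $H(Z_i\mid T_i,W_i)=H(T_i,Z_i)-H(T_i)\ge d-1$. Hence $\iota_i\ge d-5-\lg(1+13\iota_i')$.

Average over $i$ and put $\iota=(\lg r)/N$. By (11) and concavity, $\iota\ge d-5-\lg(1+13\iota)$. So either $\iota>d$ or $\iota\ge d-\lg(448d)$. □

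**Theorem 3** *Let $\varphi\in\Phi$ and $1\le k\le\nu$.*

(a) *If $M=\lfloor10^4\,2^{\nu/k}\rfloor$ and $E_M(\varphi)>0$, then $P_d$ has a lifted penalty with $k$ terms, size at most $18k2^{\nu/k}$, and weight at most $72N/E_M(\varphi)$.*

(b) *Suppose a lifted penalty for $P_d$ has $k$ terms, size $s$ and weight $\lambda$. For every positive integer $M$ with*

$$(s+n+2k+2)\,M^k<\big(2^d/(448d)\big)^N,$$

*we have $\lambda E_M(\varphi)\ge1/(2k\nu)$.*

*Proof* (a) For $x\in P_d$, put $u_i=\sum_ax_{ia}\,a\in[0,1]^d$ and $p_i=\sum_ax_{ia}(1-x_{ia})$. The number $p_i$ is the probability that two independent labels drawn from $(x_{ia})_a$ differ. By (5), $p_i\le2D(u_i)$. The union bound gives $\sum_{a,b}x_{ia,jb}(1-x_{ia,jb})\le p_i+p_j$. Thus

$$D(x)\le N\sum_ip_i\le2N\,D(u_1,\dots,u_N).$$

Apply Theorem 2 to these $\nu$ variables, and multiply the penalty by $2N$.

(b) Given $T$, put $\xi_i=\sum_{a\in T_i}x_{ia}$ and $\xi_{ij}=\sum_{a\in T_i,\,b\in T_j}x_{ia,jb}$. The affine function

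$$f_T=1-\sum_i\xi_i+2\sum_{i<j}\xi_{ij}=\Big(1-\sum_i\xi_i\Big)^2+\sum_i\xi_i(1-\xi_i)+2\sum_{i<j}(\xi_{ij}-\xi_i\xi_j)$$

takes the value $S_{T,z}-1/d$ at the labeling $z$. On $P_d$, the number $\xi_{ij}-\xi_i\xi_j$ is the covariance of two indicators. Twice this number is therefore at least $-\xi_i(1-\xi_i)-\xi_j(1-\xi_j)$. Since $\xi_i(1-\xi_i)\le p_i$, we get $f_T+ND\ge0$ on $P_d$.

Suppose the conclusion fails. Choose a partition of $[0,1]$ into at most $M$ intervals with $2k\lambda\max_J\Gamma_\varphi(J)<1/\nu$. Prescribing an interval for each $t_j$ covers the feasible set of (3) by at most $M^k$ polyhedra $C$. Each is described by $s+n+2k$ inequalities and some equations.

On $C$, replace each concave term by its chord to obtain an affine function $g_C$. By Lemma 1(a), $g_C\le g\le g_C+1/\nu$ on $C$. Hence the affine function

$$F_{T,C}=f_T+Ng_C+1/d$$

is nonnegative on $C$. As in [20], Farkas' lemma expresses it on each nonempty $C$ as a nonnegative combination of the slacks of $C$ and the constant 1.

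Assign each $z$ to one $C$ containing $w_z$. Then

$$S_{T,z}=F_{T,C}(w_z)+\big(-Ng_C(w_z)\big).$$

The last term is independent of $T$, and it is nonnegative because $g_C(w_z)\le g(w_z)=0$. So the columns assigned to $C$ form a matrix of nonnegative rank at most $s+n+2k+2$. Summing over $C$ contradicts Lemma 2. □

## 4 Optimal weights for the four penalty functions

For a continuous, concave, non-affine $h$ on $[0,1]$, the normalized term is

$$\varphi(t)=\frac{h(t)+h(1-t)-h(0)-h(1)}{2E_1(h)}\in\Phi .$$

It satisfies

$$\frac{E_M(h)}{2E_1(h)}\le E_M(\varphi)\le\frac{E_{\lceil M/2\rceil}(h)}{E_1(h)}.$$

The first inequality follows from the additivity of $\Gamma$. For the second, overlay a partition with its mirror image. Suppose now that

$$E_1(h)/E_M(h)\asymp M+\theta M^2\qquad(M\ge1).\tag{12}$$

Then $1/E_M(\varphi)\asymp M+\theta M^2$, and Theorems 1 and 2 yield (4). It therefore suffices to verify (12) for each formulation.

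For the quadratic term $\varphi(t)=4t(1-t)$ we have $\Gamma_\varphi[a,b]=(b-a)^2$. So $E_M(\varphi)=1/M^2$, and (4) holds with $\theta=1$.

**Formulation 1:** $h(t)=\log(t+\epsilon)$, with $\epsilon>0$.

**Proposition 2** *Estimate (4) holds with $\theta=1/(1+K)$, where $K=\log(1+1/\epsilon)$.*

*Proof* We have $\Gamma_h[a,b]=\log\cosh\frac{h(b)-h(a)}2$ and $h(1)-h(0)=K$. Hence $E_M(h)=\log\cosh(K/(2M))$. Since $\log\cosh v\asymp v^2/(1+v)$ for $v>0$,

$$\frac{E_1(h)}{E_M(h)}\asymp\frac{M^2+MK}{1+K}\asymp M+\frac{M^2}{1+K}.\qquad□$$

**Formulations 2 and 3:** $h(t)=-(t+\epsilon)^{-p}$, with $\epsilon>0$ and $p\ge1$, and $h(t)=1-\exp(-t/\alpha)$, with $\alpha>0$.

**Proposition 3** *In both cases (4) holds with $\theta=1$, uniformly in the parameters.*

*Proof* Let $\psi(t)$ be $(t+\epsilon)^{-p}$ or $\exp(-t/\alpha)$, and put $A=\psi(a)$ and $B=\psi(b)$. Then $\psi((a+b)/2)$ is the power mean of $A$ and $B$ of order $-1/p$ or $0$, respectively. It lies between their harmonic and geometric means, so

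$$\tfrac12(\sqrt A-\sqrt B)^2\le\Gamma_h[a,b]\le\frac{(A-B)^2}{2(A+B)}\le(\sqrt A-\sqrt B)^2 .$$

As $\sqrt\psi$ is continuous and monotone, $E_M(h)\asymp(\sqrt{\psi(0)}-\sqrt{\psi(1)})^2/M^2$. This gives (12). □

**Formulation 4:** $h(t)=t^p$, with $0<p<1$.

**Proposition 4** *Estimate (4) holds with $\theta=p$.*

*Proof* Put $A=a^p$, $B=b^p$ and $\xi=1-A/B$. Let $\omega(\xi)=1-(1-\xi)^{1/p}$, which equals $1-a/b$. The function $\omega$ is increasing and concave on $[0,1]$, and $\omega(\xi)\asymp\min\{1,\xi/p\}$. Substituting $\sigma=t^p$ gives

$$\Gamma_h[a,b]=\frac12\int_a^b\min\{t-a,b-t\}\,|h''(t)|\,dt=\frac{1-p}2\int_A^B\frac{\min\{t-a,b-t\}}t\,d\sigma .$$

The last integrand is at most $1-a/t\le\omega(\xi)$. It is at least $\min\{\omega(1-A/\sigma),\omega(1-\sigma/B)\}$. On the middle third of $[A,B]$, this minimum is at least $\omega(\xi/3)\ge\omega(\xi)/3$. Therefore

$$\Gamma_h[a,b]\asymp(1-p)(B-A)\min\{1,\xi/p\}.$$

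Every partition into at most $M$ intervals has a piece with $\xi\ge B-A\ge1/M$. Conversely, with cut points given by $t^p=(i/M)^2$, piece $i$ has $B-A\le2i/M^2$ and $\xi\le2/i$. Hence

$$E_M(h)\asymp(1-p)\min\{1/M,\ 1/(pM^2)\},$$

which gives (12). □

No other function in $\Phi$ improves on the logarithmic family by more than a constant factor.

**Proposition 5** *Let $1\le k\le n$.*

(a) *Every $\varphi\in\Phi$ satisfies $\lambda_\varphi(n,k)\ge2^{n/k}/(64\kappa)$. Formulation 1 attains this order when $\epsilon\le2^{-2^{n/k}}$.*

(b) *There is an absolute constant $c_0>0$ such that, for $S\ge8$, every $S$-Lipschitz $\varphi\in\Phi$ satisfies*

$$\lambda_\varphi(n,k)\ge\frac{c_0}\kappa\Big(2^{n/k}+\frac{4^{n/k}}{\log S}\Big).$$

*The normalized term of Formulation 1 with $\epsilon=1/S$ is $S$-Lipschitz and attains this order.*

*Proof* Part (a) follows from Theorem 1, Lemma 1(b) and Proposition 2.

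For the lower bound in (b), it suffices by (a) and Theorem 1 to show that $E_M(\varphi)\le4R/M^2$, where $R=2\lceil\lg S\rceil+1$. For $M<2R$ this follows from Lemma 1(b), so let $M\ge2R$.

Split $[0,1]$ into at most $R$ intervals $J$ as follows. On one of them $|\varphi'|\le1$. On each of the others, $\varphi'$ has constant sign and varies by a factor of at most 2. Let $q_J$ be the length of $J$ times the decrease of $\varphi'$ in its interior. On the first interval $q_J\le2$, and on the others $q_J$ is at most the variation of $\varphi$. Thus $\sum_Jq_J\le4$.

Cut $J$ into $r_J=\max\{1,\lceil M\sqrt{q_J}/(4\sqrt R)\rceil\}$ pieces. By the Cauchy–Schwarz inequality, $\sum_Jr_J\le R+M/2\le M$. When $q_J>0$, place the cuts at the quantiles of the sum of two probability measures on the interior of $J$: normalized length and normalized decrease of $\varphi'$. The two masses of each open piece sum to at most $2/r_J$. So the product of its length and its slope decrease is at most $q_J/r_J^2\le16R/M^2$. The value of $\Gamma_\varphi$ is at most a quarter of this product, as required.

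Finally, let $h(t)=\log(t+\epsilon)$ with $\epsilon\le1/8$. Then $2E_1(h)=\log\big(1+\frac1{4\epsilon(1+\epsilon)}\big)>1$, so $|\varphi'|\le1/\epsilon$. Proposition 2 completes the proof. □

In particular, a universal penalty of polynomial weight needs $\Omega(n/\log n)$ terms. By Theorem 2, $O(n/\log n)$ terms suffice, with polynomial size. In this range a separation also holds for formulations designed for $P_d$.

**Corollary 1** *Fix $c>3$, let $k=\lceil\nu/(c\lg\nu)\rceil$, and let $d\to\infty$.*

(a) *With $k$ terms of Formulation 1 and $\epsilon=2^{-\lceil\nu^c\rceil}$, the polyhedron $P_d$ has a lifted penalty whose size and weight are both $O(\nu^{c+1})$.*

(b) *Let $\varphi$ be quadratic, or come from Formulation 2 or 3 with arbitrary parameters, or from Formulation 4 with fixed $p$. Every lifted penalty for $P_d$ with $k$ terms and size $2^{o(\nu)}$ has weight at least $\nu^{2c-2-o(1)}$.*

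*Proof* We have $2^{\nu/k}\le\nu^c$ and $2^{\nu/k}=\nu^{c-o(1)}$. Part (a) follows from Theorem 3(a) and (12) for the logarithm.

For (b), note that $(2^d/(448d))^N=2^{(1-o(1))\nu}$. So Theorem 3(b) applies with some $M=\nu^{c-o(1)}$. Each of the listed functions has $E_M(\varphi)=O(1/M^2)$. □

**Remark** We do not claim that the size in Theorem 2 is optimal. For a single quadratic term, linear size suffices, and the least weight is exactly $(2^n-1)^2/4$.

For the lower bound, two of the numbers $t_1(w_z)$ differ by at most $1/(2^n-1)$. The midpoint of their lifts gives $\lambda/(2^n-1)^2\ge1/4$.

For the upper bound we use folding, in the manner of [2]. Put $u_0=0$ and $v_i=2^{i-1}+u_{i-1}$, and impose

$$v_i+u_i\ge2x_i,\qquad v_i-u_i\ge2(1-x_i),\qquad0\le x_i\le1 .$$

By induction, $|u_i|\le v_i\le2^i-1$. The function $g=\frac14\sum_i(v_i^2-u_i^2)$ is at least $D(x)$, and it vanishes when $x\in X$ and $u_i=(2x_i-1)v_i$. It equals an affine function minus $u_n^2/4$, so its weight is $(2^n-1)^2/4$.
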